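# MESSAGE PASSING OVER GRAPHLETS DETERMINES MINOR-FREE GRAPHS UP TO εn EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Message-Passing Neural Networks (MPNNs) in which a vertex aggregates over the small graphlets rooted at it, reading the embeddings of all their vertices. For every proper minor-closed class and every $\varepsilon>0$, we show that constant-size graphlets and constantly many layers suffice for the exact graph embedding to determine each $n$-vertex graph in the class up to $\varepsilon n$ edges. No degree bound is assumed. A key step is that, on classes of bounded expansion, such networks simulate any fixed number of rounds of higher-order Weisfeiler-Leman: exactly in logarithmic depth, and after deleting $\varepsilon n$ edges in constant depth. In contrast, MPNNs that only receive the usual vertex- and edge-graphlet counts lack the first guarantee, already on graphs of treewidth two.

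## 1 INTRODUCTION

Graphlet information makes MPNNs more expressive while keeping one embedding per vertex (Bouritsas et al., 2021; Barceló et al., 2021). Anonymous (2022) unified these proposals as Graphlet MPNNs and described, by means of pattern trees, which graphs they confuse. Some confusion is unavoidable, since small graphlets cannot tell one long cycle from two cycles of half the length. However, those two graphs differ in only four edges. For bounded degree, this is a general phenomenon.

Let $\mathsf{ed}(G,H)$ be the least number of edge insertions and deletions that make $G$ isomorphic to $H$, where isomorphisms preserve vertex labels.

**Proposition 1** (Newman & Sohler, 2013)**.** For every proper minor-closed class $\mathcal C$, every $\Delta$ and every $\varepsilon>0$, there is an $R$ with the following property. If $G,H\in\mathcal C$ have $n$ vertices, maximum degree at most $\Delta$, and the same multiset of rooted balls of radius $R$, then $\mathsf{ed}(G,H)\le\varepsilon n$.

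The proof cuts both graphs into pieces of bounded size. This is impossible when vertices of large degree are present, and a single ball may then be the whole graph. Related testing results without a degree bound are known for forests (Kusumoto & Yoshida, 2014) and outerplanar graphs (Babu et al., 2016).

For arbitrary minor-free graphs, the Weisfeiler-Leman (WL) procedure of some fixed dimension decides isomorphism (Grohe, 2017). Dimension two suffices for planar graphs (García et al., 2026). These results use embeddings of vertex tuples and a number of rounds that grows with $n$. The approximate isomorphism results of Dahan et al. (2026) allow an error of $\varepsilon n^2$, which exceeds the number of edges of a large sparse graph.

This leaves two questions. Can a network with only vertex embeddings, fixed graphlets and fixed depth determine almost all edges of every planar graph? Does it matter whether graphlets serve as features or as neighborhoods? We answer both positively.

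## 2 MPNNS OVER GRAPHLETS

Graphs are finite and simple, with vertex labels $\mathsf{lab}_v$ from a countable set. Membership in a graph class ignores labels. As is usual in the study of distinguishing power, update, aggregation and readout functions are arbitrary.

**Three uses of graphlets.** A $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNN (Anonymous, 2022) counts the mappings from vertex-graphlets in $\mathcal P$ and edge-graphlets in $\mathcal Q$ that satisfy conditions $\varphi$ and $\psi$. It then runs an MPNN with these counts as features.

The same paper considers *extended neighborhoods*. There, $v$ also receives the embedding of $u$ when a two-rooted graphlet maps its roots to $v$ and $u$.

We let every vertex of the graphlet contribute. A $(k,t)$-MPNN$^+$ starts from $\mathbf l^{(0)}_v=\mathsf{lab}_v$ and applies $t$ layers

$$\mathbf l_v^{(i+1)}:=\mathsf{Update}^{(i)}\Big(\mathbf l_v^{(i)},\ \mathsf{Aggregate}^{(i)}\{\!\{\big(P^r,(\mathbf l^{(i)}_{f(p)})_{p\in V_P}\big)\}\!\}\Big).$$

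The multiset ranges over the connected rooted graphs $P^r$ on at most $k$ vertices and the homomorphisms $f:P\to G$ with $f(r)=v$. A readout is applied to the multiset of final embeddings.

Layers of this kind are those of the deep homomorphism networks of Maehara & NT (2024). Schönherr et al. (2026) showed that such networks are more expressive than MPNNs with homomorphism count features.

**Graphlet refinement.** Let $\chi^i(v)$ be the *color* computed by $i$ layers when all functions are injective. Write $G\equiv_{k,t}H$ if $G$ and $H$ have the same multiset of colors $\chi^t$. Equivalently, no $(k,t)$-MPNN$^+$ distinguishes them.

**Types.** For a tuple $\bar x$ of vertices, $\mathsf{tp}_0(G,\bar x)$ records its labels, equalities and adjacencies. Furthermore,

$$\mathsf{tp}_{q+1}(G,\bar x):=\big(\mathsf{tp}_q(G,\bar x),\{\!\{\mathsf{tp}_q(G,\bar xy)\mid y\in V_G\}\!\}\big).$$

We call $q$ the *rank*. Write $G\approx_qH$ if the empty tuples have the same type of rank $q$. This is equivalence in counting logic of quantifier rank $q$. It holds exactly when homomorphism counts from all graphs of treedepth at most $q$ agree (Grohe, 2020). It implies that $i$ rounds of $j$-dimensional WL do not distinguish $G$ and $H$ when $i+j\le q$.

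**Sparse classes.** A *depth-$s$ minor* is obtained by contracting disjoint subgraphs of radius at most $s$ and deleting vertices and edges. A class has *bounded expansion* if, for each $s$, the depth-$s$ minors of its members have bounded average degree. Proper minor-closed classes and classes of bounded degree are examples (Nešetřil & Ossona de Mendez, 2008).

## 3 DISTINGUISHING POWER ON SPARSE GRAPHS

**Main result.** The degree bound in Proposition 1 can be dropped when balls are replaced by graphlet colors.

**Theorem 2.** For every proper minor-closed class $\mathcal C$ and every $\varepsilon>0$, there is a $k$ such that, for every $n$-vertex $G\in\mathcal C$ and every graph $H$,

$$G\equiv_{k,k}H\quad\Longrightarrow\quad\mathsf{ed}(G,H)\le\varepsilon n.$$

The graph $H$ need not belong to $\mathcal C$. The theorem gives a universal approximation property that is uniform over all graph sizes.

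**Corollary 3.** Let $\mathcal C$, $\varepsilon$ and $k$ be as in Theorem 2. For every graph parameter $\pi$ with $|\pi(G)-\pi(H)|\le\mathsf{ed}(G,H)$, some $(k,k)$-MPNN$^+$ $\mathcal M$ satisfies $|\mathcal M(G)-\pi(G)|\le\varepsilon|V_G|$ for all $G\in\mathcal C$.

Indeed, use injective layers and let the readout return the value of $\pi$ on a representative of the $\equiv_{k,k}$-class.

**The two steps of the proof.** The first step replaces embeddings of tuples by embeddings of vertices.

**Theorem 4.** Let $\mathcal C$ have bounded expansion, and let $q\ge1$ and $\varepsilon>0$. There is a $k$ such that, for every $n$-vertex $G\in\mathcal C$ and every $H$:

- (a) if $G\equiv_{k,t}H$ with $t\ge k\log_2(2n)$, then $G\approx_qH$;
- (b) if $G\equiv_{k,k}H$, then deleting at most $\varepsilon n$ edges from each graph yields graphs $G'\approx_qH'$.

The proof follows quantifier elimination on sparse classes (Dvořák et al., 2013; Toruńczyk, 2020), which stores information about a tuple at one of its vertices. That method chooses orientations and numbers the out-neighbors of each vertex. An equivariant network cannot make such choices. We orient by a canonical rule, and recover the information about each individual tuple by polynomial interpolation. The polynomials have bounded degree, so graphlets of bounded size evaluate them.

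The second step concerns constantly many rounds of WL.

**Theorem 5.** For every proper minor-closed class $\mathcal C$ and every $\varepsilon>0$, there is a $q$ such that $G\in\mathcal C$ and $G\approx_qH$ imply $\mathsf{ed}(G,H)\le\varepsilon|V_G|$.

Its proof covers both graphs fractionally by corresponding clusters of bounded diameter. Good bijections between clusters can be rounded to a good global bijection. Hence any counterexample contains a cluster that is again a counterexample, with a smaller $\varepsilon$. Repeating this for long enough produces a large clique minor. This last argument adapts the splitter game (Grohe et al., 2017) to growing radii, as in the Baker game of Dvořák (2020).

*Proof of Theorem 2.* Take $q$ from Theorem 5 and then $k$ from Theorem 4(b), both for $\varepsilon/3$. Since $G'\in\mathcal C$, we get $\mathsf{ed}(G,H)\le\mathsf{ed}(G',H')+2\varepsilon n/3\le\varepsilon n$. □

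## 4 LOOKING AHEAD

**Comparison with one or two roots.** Neither of the two earlier uses of graphlets satisfies Theorem 2. Call a condition *atomic* if it depends only on the equalities and adjacencies among the images of the graphlet's vertices. Homomorphisms, subgraph isomorphisms and induced subgraph isomorphisms are all given by atomic conditions.

**Proposition 6.** Fix $k$, and allow any graphlets on at most $k$ vertices, any atomic conditions and any number of layers. In each of the following cases, there are arbitrarily large unlabeled $n$-vertex graphs $G,H$ with $\mathsf{ed}(G,H)\ge n/250$.

- (a) The graphs have treewidth two, and no $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNN distinguishes them. An extended neighborhood given by one fixed 8-vertex graphlet does distinguish them.
- (b) The graphs have treewidth at most five, and no such network distinguishes them even with extended neighborhoods.

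Anonymous (2022) left open whether neighborhoods defined by arbitrarily placed roots give more power than edge-graphlet features. Part (a) shows that one such neighborhood cannot be replaced by any finite set of these features.

**Open problems.** Our bound on $k$ in Theorem 2 uses compactness and is not explicit. The theorem also requires equal embeddings, whereas Newman & Sohler (2013) tolerate small differences in ball frequencies. Explicit bounds and a stable version remain open. Finally, we do not know whether two-rooted neighborhoods suffice on planar graphs, since the graphs in Proposition 6(b) are not planar.

## A APPENDIX

We use two known facts about sparse graphs.

**(F1)** (Nešetřil & Ossona de Mendez, 2008). Bounded expansion is preserved under taking minors of fixed depth, and under replacing each vertex by a clique of fixed size (lexicographic product). Consequently, the following graphs form a class of bounded expansion: the intersection graphs of families of bounded-radius subgraphs, in graphs from a class of bounded expansion, such that each vertex lies in boundedly many members of the family.

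**(F2)** (Klein et al., 1993). For every proper minor-closed class and every $\delta>0$, there is a $\rho$ with the following property. Each $n$-vertex graph in the class has a vertex partition that cuts at most $\delta n$ edges, such that vertices in the same part are at distance at most $\rho$ in the graph.

A class of bounded expansion is $d$-degenerate for some $d$. Its graphs can then be oriented with out-degree at most $d$, and every $s$ vertices span at most $ds$ edges.

### A.1 Proof of Theorem 4

Fix $G\in\mathcal C$ and $H$ with $G\equiv_{k,t}H$. Each construction is carried out in both graphs, and $X$ denotes either one. "Bounded" means bounded in terms of $\mathcal C$, $q$ and $\varepsilon$. The sizes and depths below do not depend on $k$ and $t$. We choose $k$ and $t$ last, large enough to exceed them.

**Readable functions.** Consider functions on $V_G^s\sqcup V_H^s$ of the form

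$$F(x_1,\dots,x_s)=\sum_f\prod_{p\in V_P}g_p\big(\chi^\tau(f(p))\big).$$

Here $P$ is any graph on at most $a$ vertices with roots $r_1,\dots,r_s$, not necessarily distinct. The sum is over homomorphisms $f:P\to X$ with $f(r_j)=x_j$, and the $g_p$ are arbitrary real functions.

A linear combination of any number of such functions is *readable*, with *size* $a$ and *depth* $\tau$. A relation is readable if its indicator is. A relation $R(x,\bar z)$ is *$c$-thin* if each $x$ is related to at most $c$ tuples $\bar z$.

**Lemma 7.**

1. Adjacency, equality and functions of colors are readable. Readability is preserved by linear combinations, by products, by renaming or identifying variables, and by summing over a variable.
2. A unary readable function of size at most $k$ and depth $\tau<t$ is a function of $\chi^{\tau+1}$, the same one in both graphs. A nullary one has the same value on $G$ and $H$.
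3. Let $R(x,\bar z)$ be readable and $c$-thin. Let $\mathbf F(x,\bar z)$ be a finite vector of readable functions, and let $g$ be any real function. Then $R\cdot g(\mathbf F)$ is readable.
4. In item 3, suppose that $\mathbf F$ depends only on $\bar z$, and put $M(\bar z):=\sum_xR(x,\bar z)$. Then $\mathbf 1[M>0]\cdot g(\mathbf F)$ is readable.

In items 3 and 4, the depth grows by one. The new size depends only on $c$ and the old sizes, and not on $g$ or the length of $\mathbf F$.

*Proof.* (1) A product corresponds to gluing graphs at their roots, and a sum to forgetting a root. If gluing creates a loop, the function is zero.

(2) For connected $P$, the unary claim holds by the definition of $\chi^{\tau+1}$. Summing over the root gives the nullary claim, because the color multisets agree. For general $P$, multiply over its components.

(3) The domain is finite, so some linear combination $F$ of the entries of $\mathbf F$ determines $\mathbf F$. For $0\le j\le c$, the power sum $\sum_{\bar z}R(x,\bar z)F(x,\bar z)^j$ is unary and readable. By item 2, the next color of $x$ determines these sums. It therefore determines the at most $c$ values of $F(x,\bar z)$ on tuples related to $x$. Interpolating at these values gives

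$$R\cdot g(\mathbf F)=R\cdot\sum_{j<c}a_j\big(\chi^{\tau+1}(x)\big)F^j$$

for suitable functions $a_j$. The right-hand side is readable.

(4) Apply item 3 to $g(\mathbf F)/M$ and sum over $x$. □

**Scaffolds.** A *$q$-scaffold* of a graph consists of vertex sets $\{x\}\subseteq W_0(x)\subseteq\dots\subseteq W_q(x)$, for all vertices $x$, such that:

- **(S1)** for every edge $xy$, we have $y\in W_0(x)$ or $x\in W_0(y)$;
- **(S2)** for $i<q$, each $W_i(y)$ has a linear order such that, if $z\le z'$ in this order and $z\in W_i(x)$, then $z'\in W_{i+1}(x)$.

Its *width* is the largest size of these sets.

**Lemma 8.** There are spanning subgraphs $G'$ and $H'$, each missing at most $\varepsilon n$ edges, with $q$-scaffolds of bounded width. Their adjacency relations and the relations $z\in W_i(x)$ are readable with bounded size and depth. Every element of $W_q(x)$ is at bounded distance from $x$ in $X$.

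If depth $O(\log 2n)$ is allowed, one can take $G'=G$ and $H'=H$.

*Proof.* <u>Construction.</u> Let $\mathcal C$ be $d$-degenerate and put $D:=4d^2/\varepsilon$, where we may assume $\varepsilon\le1$. Let $U_0(x)=T_0(x)$ be $\{x\}\cup N_X(x)$ if $\deg x\le D$, and $\{x\}$ otherwise.

Suppose that $U_i$ and $T_i$ are defined, with $|T_i(x)|\le c_i$. Put

$$w_i(z,z'):=|\{x\mid z,z'\in T_i(x)\}|,\qquad w_i(z):=w_i(z,z)\ge1.$$

For a constant $\eta_i\in(0,1]$ chosen below, write $z\to_iz'$ if $w_i(z,z')\ge\eta_iw_i(z)$. This relation is reflexive. Its out-degree is at most $c_i/\eta_i$, because $\sum_{z'}w_i(z,z')\le c_iw_i(z)$. Define

$$U_{i+1}(x):=\{z'\mid z\to_iz'\text{ for some }z\in U_i(x)\},\qquad T_{i+1}(x):=\bigcup_{y\in T_i(x)}U_{i+1}(y).$$

By induction, these sets increase with $i$, have bounded size, and lie at bounded distance from $x$.

Call $x$ *good* if, for all $i<q$, any two elements of $T_i(x)$ are related by $\to_i$ in at least one direction. Let $Y_0$ be the set of good vertices, and let $Y_{i+1}$ be the union of the sets $T_i(x)$ over good $x$. Then $Y_i\subseteq Y_{i+1}$. Moreover, if $y\in Y_i$, then $U_i(y)\subseteq T_i(x)\subseteq Y_{i+1}$ for some good $x$.

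Set $W_i(y):=U_i(y)$ if $y\in Y_i$, and $W_i(y):=\{y\}$ otherwise. Let $X'$ keep the edges that satisfy (S1).

<u>Property (S2).</u> Order $W_i(y)$ by increasing $w_i$, breaking ties arbitrarily. Suppose $z<z'$. Then $y\in Y_i$, so $z\in Y_{i+1}$ and the two vertices are related by $\to_i$. Since $w_i(z)\le w_i(z')$, we have $z\to_iz'$.

If $z\in W_i(x)$, then $x\in Y_i$ or $x=z$. In both cases $x\in Y_{i+1}$ and $z\in U_i(x)$. Thus $z'\in U_{i+1}(x)=W_{i+1}(x)$.

<u>Readability.</u> The degree is a function of $\chi^1$, so $U_0$ is readable. Apply Lemma 7(4) to the thin relation $z,z'\in T_i(x)$ to see that $\to_i$ is readable.

When two relations of bounded out-degree are composed, the number of intermediate vertices is a bounded integer. The indicator of the composition is a polynomial of bounded degree in that number. Hence $U_{i+1}$ and $T_{i+1}$ are readable.

Membership in $Y_i$ depends on whether a unary readable function vanishes. So $Y_i$, $W_i$ and adjacency in $X'$ are readable as well.

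<u>Deleted edges.</u> By Lemma 7(2), both graphs lose equally many edges, so we consider $G$. Let $G_i$ join distinct $z,z'$ when $w_i(z,z')>0$.

We claim that the graphs $G_i$ lie in a class of bounded expansion that depends only on $\mathcal C,D,\eta_0,\dots,\eta_{i-1}$. Consider the digraph formed by $U_0,\to_0,\dots,\to_{i-1}$. It has bounded out-degree. Apart from loops, its arcs are edges of $G_{i-1}$, where $G_{-1}:=G$. Every element of $T_i(x)$ is reachable from $x$ in a bounded number $s$ of steps.

Let $B_z$ be the set of vertices that reach $z$ in at most $s$ steps. These sets induce subgraphs of $G_{i-1}$ of radius at most $s$, and each vertex is in boundedly many of them. The graph $G_i$ is a subgraph of their intersection graph. The claim follows from (F1) by induction.

Orient $G_i$ with bounded out-degree $d_i$. An edge that is unrelated by $\to_i$ and oriented away from $z$ has weight less than $\eta_iw_i(z)$. So at most

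$$d_i\eta_i\sum_zw_i(z)\le d_i\eta_ic_in$$

sets $T_i(x)$ contain an unrelated pair. With $\eta_i:=\varepsilon/(2Dqd_ic_i)$, all but $\varepsilon n/(2D)$ vertices are good.

A deleted edge is of one of two kinds. It may have an end of degree at most $D$ that is not good, and there are at most $\varepsilon n/2$ such edges. Otherwise it joins two of the at most $2dn/D$ vertices of larger degree, and there are at most $2d^2n/D=\varepsilon n/2$ such edges.

<u>No deletions.</u> In a $d$-degenerate graph, repeatedly remove all vertices of current degree at most $4d$. Each round removes at least half of the remaining vertices. Write $z\to z'$ if $z=z'$, or if the two are adjacent and $z'$ is removed no earlier than $z$. This relation has out-degree at most $4d+1$ and covers every edge.

Suppose that adjacency is readable. Then, by Lemma 7(2), each round costs one unit of depth and does not accumulate size. The numbers of surviving vertices agree on the $G$-side and the $H$-side, so the process ends on both.

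Use this relation on $X$ to define $U_0$. Use it on the graph of pairs with $w_i>0$, with $d_i$ in place of $d$, to define $\to_i$. That graph is readable by Lemma 7(4). All vertices are now good, so no edge is deleted. The order of removal gives (S2). □

Theorem 4 follows from Lemma 8 and the next lemma.

**Lemma 9.** Let $G'$ and $H'$ be as in either version of Lemma 8. If $k$ is at least a suitable constant, and $t$ exceeds the depth in Lemma 8 by a suitable constant, then $G'\approx_qH'$.

*Proof.* An *$i$-frame* of $x$ is a listing $\bar w$ of $W_i(x)$, without repetitions, that starts with $x$. We assign *codes* to frames.

The code of a $0$-frame is its type of rank $0$ in $X'$. Given a code $\ell$ of $i$-frames and a set $I$ of positions, let $N_{\ell,I}(\bar z)$ count the $i$-frames $\bar w$ with code $\ell$ and with $w_j=z_j$ for $j\in I$. The code of an $(i+1)$-frame consists of its length and the values of all $N_{\ell,I}$ on all tuples of its entries, indexed by position.

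Being an $i$-frame of a given length is a readable thin relation. By induction and Lemma 7(3), so is being an $i$-frame with a given code. Hence all $N_{\ell,I}$ are readable, with bounded size and bounded additional depth. In particular, $N_{\ell,\emptyset}$ is the same in both graphs.

Write $W_i(\bar x):=\bigcup_aW_i(x_a)$. Call tuples $\bar x$ in $G'$ and $\bar x'$ in $H'$ *$i$-matched* if there is a bijection $\theta:W_i(\bar x)\to W_i(\bar x')$ that maps, for each $a$, some $i$-frame of $x_a$ to an $i$-frame of $x'_a$ with the same code.

We show by induction on $i$ that $i$-matched tuples have the same type of rank $i$. This suffices, since the empty tuples are $q$-matched.

<u>Base case.</u> The bijection preserves labels and equalities. By (S1), adjacent entries of either tuple lie together in the $0$-frame of one of them. So adjacency is preserved in both directions.

<u>Inductive step.</u> Let $\theta$ show that $\bar x$ and $\bar x'$ are $(i+1)$-matched. Then $\theta$ preserves each $N_{\ell,I}$ on tuples from a single set $W_{i+1}(x_a)$. Taking $I$ to be all positions, we see that $\theta$ maps the $i$-frames of $x_a$ to those of $x_a'$ and preserves their codes. Thus $\theta$ maps $Z:=W_i(\bar x)$ onto $Z':=W_i(\bar x')$, and the tuples are $i$-matched.

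Let $I\ne\emptyset$ and $\bar z\in Z^I$ with $N_{\ell,I}(\bar z)>0$. The entries of $\bar z$ lie in one set $W_i(y)$. The least of them lies in some $W_i(x_a)$, so by (S2) they all lie in $W_{i+1}(x_a)$. Hence $N_{\ell,I}(\theta\bar z)=N_{\ell,I}(\bar z)$. The same argument applies to $\theta^{-1}$, so this equality holds for all $\bar z\in Z^I$. It also holds for $I=\emptyset$.

Now count the $i$-frames with code $\ell$ that meet $Z$ *exactly* in the positions $I$, with entries $\bar z$. By inclusion–exclusion, this count equals the corresponding count for $Z'$ and $\theta\bar z$. Pair the frames of the two graphs accordingly.

Suppose a frame $\bar w$ of $y$ is paired with a frame $\bar w'$ of $y'$. Then $\theta|_Z$, extended by $w_j\mapsto w'_j$, shows that $\bar xy$ and $\bar x'y'$ are $i$-matched. They therefore have the same type of rank $i$.

Give a frame of length $m$ the weight $1/(m-1)!$. The frames of each vertex have total weight one, and the pairing preserves weights. So the multisets of types of $\bar xy$ and of $\bar x'y'$ agree. □

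### A.2 Proof of Theorem 5

Fix a proper minor-closed class $\mathcal C$. We use the following properties of types, each of which follows by induction on the rank.

- **(T1)** The type of a tuple determines the types, of the same or lower rank, of its subtuples and their reorderings. Summing over one variable costs one rank.
- **(T2)** The type $\mathsf{tp}_{kt}(X,v)$ determines $\chi^t(v)$. Hence $\approx_{kt+1}$ implies $\equiv_{k,t}$, and readable functions of bounded size and depth depend only on types of bounded rank.
- **(T3)** If $\mathsf{tp}_{q_0}(X,\bar ux)$ determines whether $x\in A$ and a new label for $x$, then $\mathsf{tp}_{q+q_0}(X,\bar u)$ determines the relabeled graph $X[A]$ up to $\approx_q$.

**Fractional correspondences.** A *correspondence* between $G$ and $H$ is a finite family of nonempty sets $A_i\subseteq V_G$ and $A_i'\subseteq V_H$, with weights $\lambda_i>0$, such that

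$$\sum_i\lambda_i\mathbf 1_{A_i}=1\ \text{ on }V_G,\qquad\sum_i\lambda_i\mathbf 1_{A'_i}=1\ \text{ on }V_H.$$

Let $\partial A$ be the number of edges leaving $A$. Let $X\langle A\rangle$ be the induced subgraph $X[A]$, with the degree in $X$ added to each label.

**Lemma 10.** For every $\delta>0$ there are $R$ and $q_0$ with the following property, for all $q$. If $G\in\mathcal C$ has $n$ vertices and $G\approx_{q+q_0}H$, then there is a correspondence such that:

1. any two vertices of $A_i$ are at distance at most $R$ in $G$;
2. $G\langle A_i\rangle\approx_qH\langle A_i'\rangle$;
3. $\sum_i\lambda_i\,\partial A_i=\sum_i\lambda_i\,\partial A_i'\le\delta n$.

*Proof.* Put $\beta:=\delta/5$ and take $\rho$ from (F2) for $\beta$. By (T2), we may apply Lemma 8 with error $\beta$ to obtain $(\rho+1)$-scaffolds of bounded width $c$. Write $W:=W_{\rho+1}$, and let $m$ be the number of edges of $G'$.

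Call a function $p(v,x)$ *feasible* if each $p(\cdot,x)$ is a probability distribution supported on $W(x)$. We seek a feasible $p$ that varies little along edges and depends only on types.

<u>A solution that need not respect types.</u> We claim that $W_j(x)$ meets $W_j(o)$ whenever $x$ and $o$ are at distance at most $j\le\rho$ in $G'$. This is clear for $j=0$. For the inductive step, let $xy$ be an edge and let $z'\in W_j(y)\cap W_j(o)$. By (S1), there is a $z\in W_j(x)\cap W_j(y)$. By (S2) for $W_j(y)$, the larger of $z$ and $z'$ lies in $W_{j+1}(x)\cap W_{j+1}(o)$.

Partition $G'$ by (F2). In each part choose a vertex $o$, and let $v$ be the largest element of $W_\rho(o)$. By the claim and (S2), $v\in W(x)$ for every $x$ in the part. Setting $p^*(v,x)=1$ for these pairs gives a feasible $p^*$ for which $p^*(\cdot,x)$ is constant on each part.

<u>A solution that respects types.</u> Let $0<\gamma<1$ and $\omega(u):=\sqrt{u^2+\gamma^2}-\gamma$. Then $|u|-\gamma\le\omega(u)\le|u|$ and $0\le\omega''\le1/\gamma$. The function

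$$\Psi(p):=\sum_{xy\in E_{X'}}\sum_v\omega\big(p(v,x)-p(v,y)\big)$$

is convex, and $\Psi(p^*)\le2\beta n$.

We minimize it in both graphs by the method of Frank & Wolfe (1956). Start with the uniform distribution on each $W(x)$. Given $p$, let $b(\cdot,x)$ be uniform on those $v\in W(x)$ that minimize

$$\frac{\partial\Psi}{\partial p(v,x)}=\sum_{y\in N_{X'}(x)}\omega'\big(p(v,x)-p(v,y)\big).$$

Replace $p$ by $p^+:=(1-\gamma^2)p+\gamma^2b$.

In $G'$, the choice of $b$ and convexity give $\langle\nabla\Psi(p),b-p\rangle\le\Psi(p^*)-\Psi(p)$. For each edge, the vector $p(\cdot,x)-p(\cdot,y)$ changes by at most $4\gamma^2$ in Euclidean norm. Taylor's formula therefore yields

$$\Psi(p^+)-\Psi(p^*)\le(1-\gamma^2)\big(\Psi(p)-\Psi(p^*)\big)+8\gamma^3m.$$

Initially $\Psi\le2m$. After a number of steps depending only on $\gamma$, we thus have $\Psi(p)\le2\beta n+10\gamma m$.

Each edge contributes at most $2c$ nonzero terms. Including the deleted edges, we obtain

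$$\sum_{xy\in E_G}\sum_v|p(v,x)-p(v,y)|\le4\beta n+(10+2c)\gamma m\le\delta n\tag{1}$$

for a small enough constant $\gamma$, since $m=O(n)$.

By (T1) and (T2), $p(v,x)$ depends only on a type of bounded rank, in the same way in both graphs. For large $q_0$, the left-hand side of (1) has the same value in $H$.

<u>Level sets.</u> Take a bijection $v\mapsto v'$ that preserves types of rank $q+q_0-1$. For $\theta\in(0,1)$, pair the set $\{x\mid p(v,x)>\theta\}$ with $\{x'\mid p(v',x')>\theta\}$. Weight each nonempty pair by the length of the interval of values $\theta$ that produce it.

This is a correspondence, because $\sum_vp(v,x)=1$. Item 1 holds since $p(v,x)>0$ implies $v\in W(x)$. Item 2 follows from (T3). Integrating over $\theta$ shows that both sums in item 3 equal the left-hand side of (1). □

**Rounding.** The next lemma holds for all graphs. Its use of short augmenting paths follows the local matching algorithm of Elek & Lippner (2010).

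**Lemma 11.** For every integer $a\ge5$ there is a $K$ with the following property. Let $(A_i,A_i',\lambda_i)$ be a correspondence, and let $f_i:A_i\to A_i'$ be bijections that preserve labels and the degrees in $G$ and $H$. Let $e_i$ be $\partial A_i+\partial A_i'$ plus the number of pairs in $A_i$ whose adjacency $f_i$ changes. Then

$$\mathsf{ed}(G,H)\le\frac{20}{a}|E_G|+K\sum_i\lambda_ie_i.$$

*Proof.* Group vertices into *classes* by label and degree. The correspondence shows that each class $C$ has the same size $n_C$ in both graphs. In particular $|E_G|=|E_H|$.

Consider a partial injection $h$ from either vertex set to either vertex set. An edge is *regular* for $h$ if $h$ maps it to an edge or is undefined at both its ends. Let $\mathsf{irr}(h)$ be the number of irregular edges for $h$ plus the number for $h^{-1}$. The following properties are immediate.

- The quantity $\mathsf{irr}$ is invariant under inversion.
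- It is subadditive under composition, and under unions with disjoint domains and disjoint ranges.
- The identity on the complement of the domain of $h$ has $\mathsf{irr}$ at most $2\,\mathsf{irr}(h)$.

<u>Sampling.</u> Activate each index $i$ independently with probability $\lambda_i/a$. Put $g(x):=f_i(x)$ if $i$ is the only active index with $x\in A_i$, and also the only active index with $f_i(x)\in A_i'$. Then $g$ is a partial injection that preserves classes. It covers each vertex of either graph with probability between $(1-2/a)/a$ and $1/a$.

An edge of $G$ can be irregular for $g$ only in three ways:

- it leaves an active $A_i$;
- an active $f_i$ maps it to a non-edge;
- an active $f_i$ maps it to an edge that leaves another active $A_j'$.

The expected number of the third kind is at most $a^{-2}\sum_j\lambda_j\,\partial A_j'$. Adding the first two kinds, and arguing symmetrically for $H$, gives $\mathbb E\,\mathsf{irr}(g)\le2\sum_i\lambda_ie_i$.

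Take $a^3$ independent copies $g_j$ of $g$, and let $\mathcal B$ be the bipartite multigraph that they form. Each degree in $\mathcal B$ has mean and variance at most $a^2$. Its expected excess over $a^2$ is thus at most $a$.

After deleting excess edges, class $C$ has maximum degree at most $a^2$ and, in expectation, at least $(a^2-4a)n_C$ edges. By Kőnig's edge-coloring theorem, its maximum matching has expected size at least $(1-4/a)n_C$.

<u>Augmenting.</u> Start with the empty matching $\sigma$. For $\ell=1,\dots,a$, go through all words $(j_1,\dots,j_\ell)\in[a^3]^\ell$. For each word, augment simultaneously along all walks

$$x_1,\ g_{j_1}(x_1),\ x_2=\sigma^{-1}g_{j_1}(x_1),\ \dots,\ g_{j_\ell}(x_\ell)$$

whose two ends are unmatched.

To justify this, suppose that no shorter augmenting path exists. Then these walks are paths. A vertex shared by two of them occupies the same position in both, since splicing would otherwise give a shorter augmenting path. All maps are injective, so distinct walks with the same word are disjoint.

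By Hopcroft & Karp (1973), augmenting along shortest paths creates no shorter augmenting path, and any later augmenting path of the same length is disjoint from those already used. Such a path was therefore present earlier. So none remains after all words of length $\ell$ have been processed.

At the end, no augmenting path has at most $a$ unmatched edges. Hence $\sigma$ has at least a $(1-1/a)$-fraction of the maximum matching size in each class. In expectation, at most $5n_C/a$ vertices of $G$ in class $C$ are unmatched. Degrees are constant on classes, so in expectation at most $10|E_G|/a$ edges of $G$ have an unmatched end.

<u>Cost.</u> Consider one word. Let $F$ and $F'$ be the identities on the unmatched vertices of $G$ and $H$, and put

$$h:=F'g_{j_\ell}\sigma^{-1}\cdots\sigma^{-1}g_{j_1}F,\qquad S_1:=h^{-1}h,\qquad S_{b+1}:=(\sigma^{-1}g_{j_b})S_b(\sigma^{-1}g_{j_b})^{-1}.$$

The new matching is the union of the maps $g_{j_b}S_b$, for $b\le\ell$, and the restriction of $\sigma$ to the remaining vertices. It is thus built from $\sigma$ and the $g_j$ by a number of the operations above that depends only on $a$.

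The number of words also depends only on $a$. So the final matching satisfies $\mathsf{irr}(\sigma)\le K'\sum_j\mathsf{irr}(g_j)$ for some $K'=K'(a)$.

Extend $\sigma$ to a bijection that preserves classes. An edge of $G$ mapped to a non-edge is irregular for $\sigma$ or has an unmatched end. Since $|E_G|=|E_H|$, the edit cost is twice the number of edges mapped to non-edges. Taking expectations proves the lemma with $K=4a^3K'$. □

**Descent.** The two lemmas let us pass from a counterexample to one of bounded diameter.

**Lemma 12.** For every $\varepsilon>0$ there are $\delta>0$, $R$ and $q_0$ with the following property, for all $q\ge1$. Suppose that $G\in\mathcal C$, $G\approx_{q+q_0}H$ and $\mathsf{ed}(G,H)>\varepsilon|V_G|$. Then there are nonempty sets $A$ and $A'$ such that

$$G\langle A\rangle\approx_qH\langle A'\rangle,\qquad\mathsf{ed}(G\langle A\rangle,H\langle A'\rangle)>\delta|A|,$$

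and any two vertices of $A$ are at distance at most $R$ in $G$.

*Proof.* Choose $a$ such that $20|E_G|/a\le\varepsilon n/2$ throughout $\mathcal C$. Take $K$ from Lemma 11, and apply Lemma 10 with $\delta:=\varepsilon/(6K)$. Let each $f_i$ be an optimal bijection between $G\langle A_i\rangle$ and $H\langle A_i'\rangle$.

If no pair $(A_i,A_i')$ is as required, then $\sum_i\lambda_ie_i\le3\delta n$, because $\sum_i\lambda_i|A_i|=n$. Lemma 11 then gives $\mathsf{ed}(G,H)\le\varepsilon n$, a contradiction. □

The radius $R$ grows as $\varepsilon$ shrinks. The next lemma shows that the descent must nevertheless stop.

**Lemma 13.** For every $h$ and every sequence $R_1,R_2,\dots$ there is a $J$ with the following property. Suppose that a graph has distinct vertices $v_1,\dots,v_J$ and, for $i<j$, paths $P_{ij}$ from $v_i$ to $v_j$ of length at most $R_i$. Suppose also that $P_{ij}$ and $P_{i'j'}$ are disjoint whenever $j<i'$. Then the graph contains a subdivision of $K_h$.

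*Proof.* For each $J$, there are finitely many such path systems up to isomorphism. By Kőnig's infinity lemma, it suffices to find the subdivision in a system indexed by all of $\mathbb N$.

We choose vertices $c_1,\dots,c_h$ and infinite sets $\mathbb N=J_0\supseteq\dots\supseteq J_h$. Let $i_b:=\min J_{b-1}$. The paths $P_{i_bj}$, for $j\in J_{b-1}\setminus\{i_b\}$, have bounded length. Pass to infinitely many indices $j$ such that the paths have equal length and, at each position, their vertices are either all equal or all distinct.

The first position is constant and the last is not. Let $c_b$ be the vertex at the last constant position, and let $Q_{bj}$ be the part of $P_{i_bj}$ strictly after it. Discard the least of these indices, $j_0$, and call the remaining set $J_b$.

We have $c_b\in P_{i_bj_0}$ and $j_0<i_{b'}$ for all $b'>b$. So the vertices $c_b$ are distinct.

Any finite vertex set is avoided by $Q_{1j},\dots,Q_{hj}$ for all but finitely many $j\in J_h$. For each pair $b<b'$ in turn, choose $j$ such that $Q_{bj}$ and $Q_{b'j}$ avoid $c_1,\dots,c_h$ and all paths chosen so far. Both end in $v_j$, so together they provide a path from $c_b$ to $c_{b'}$. These paths are internally disjoint. □

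*Proof of Theorem 5.* Choose $h$ with $K_h\notin\mathcal C$. Put $\varepsilon_1:=\varepsilon$. Let $\varepsilon_{j+1}$ and $R_j$ be the values $\delta$ and $R$ given by Lemma 12 for $\varepsilon_j$. Take $J$ from Lemma 13.

Suppose that $G_1\in\mathcal C$, $G_1\approx_qH_1$ and $\mathsf{ed}(G_1,H_1)>\varepsilon|V_{G_1}|$. We construct pairs $(G_j,H_j)$ with $\mathsf{ed}(G_j,H_j)>\varepsilon_j|V_{G_j}|$. Each step loses an amount of rank that depends only on $\mathcal C$, $\varepsilon$ and $j$. We take $q$ large enough for $J$ steps.

In step $j$, apply Lemma 12 to $(G_j,H_j)$ to get $A_j$ and $A_j'$, and pick $v_j\in A_j$. The sets $A_j$ will be nested. Hence, for each $i<j$, there is a path $P_{ij}$ in $G_i$ from $v_i$ to $v_j$ of length at most $R_i$.

Let $\bar u$ list $v_j$ and all vertices of $A_j$ on these paths. Its length is at most $1+\sum_{i<j}R_i$. At a cost of that many ranks, there is a tuple $\bar u'$ in $H_j\langle A'_j\rangle$ with the same type as $\bar u$ has in $G_j\langle A_j\rangle$.

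Delete $\bar u$ and $\bar u'$ from these two graphs, and record the adjacencies to the deleted vertices in the labels. Call the results $G_{j+1}$ and $H_{j+1}$. By (T3), they are equivalent at the remaining rank.

Every label-preserving bijection between them extends by $\bar u\mapsto\bar u'$ at no cost. Therefore

$$\mathsf{ed}(G_{j+1},H_{j+1})>\varepsilon_{j+1}|A_j|\ge\varepsilon_{j+1}|V_{G_{j+1}}|,$$

and the construction continues.

The graph $G_{j+1}$ avoids $v_j$ and all paths $P_{ij}$. So the vertices and paths satisfy the hypotheses of Lemma 13. It follows that $G_1$ has a $K_h$ minor, a contradiction. □

### A.3 Proof of Proposition 6

**Two forests that graphlets cannot tell apart.** We use a construction of Prouhet–Tarry–Escott type. Write

$$\prod_{j=0}^k(z-2^j)=\sum_ic_iz^i.$$

Let $F_0$ have $c_i$ stars with $2^i$ leaves for each $c_i>0$. Let $F_1$ have $-c_i$ such stars for each $c_i<0$. Each star has a designated center, and its *size* is its number of leaves.

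Substituting $z=2^j$ shows that the star sizes in $F_0$ and $F_1$ have equal $j$-th power sums for $0\le j\le k$. In particular, both forests have the same number $M$ of leaves. A size in $F_0$ and a size in $F_1$ differ by a factor of at least two. Taking copies makes $M$ arbitrarily large.

**The graphs.** Take a multigraph $K$ with two 2-regular spanning subgraphs $Z$ and $Z'$:

- for (a), $K$ is a 4-cycle with doubled edges, $Z$ consists of two opposite double edges, and $Z'$ is a 4-cycle;
- for (b), $K=K_6$, $Z$ consists of two triangles, and $Z'$ is a 6-cycle.

Subdivide each edge $e$ of $K$ by a vertex $s_e$, and call the result $S$. Replace each edge of $S$ by $M$ internally disjoint paths of length two. For each $e$, add a copy of $F_1$ if $e\in Z$ and a copy of $F_0$ otherwise, and join all its leaves to $s_e$.

This gives $G$. Define $H$ in the same way from $Z'$. Both graphs have $n\le81M$ vertices. They have treewidth two in case (a) and at most five in case (b).

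**Edit distance.** Suppose that a bijection $\sigma$ changes fewer than $M/3$ adjacencies. Vertices of $S$ have degree at least $2M$, and all others have degree at most $M$. Two vertices of $S$ have $M$ common neighbors if they are adjacent in $S$, and none otherwise. So $\sigma$ induces an automorphism of $S$, and hence of $K$.

Since $Z\not\cong Z'$, some $s=s_e$ carries a different forest than $\sigma(s)$. Consider a leaf at $s$ whose two edges are both preserved. Its image is a neighbor of $\sigma(s)$ that has a neighbor outside $S$. So its image is a leaf at $\sigma(s)$, and its center is mapped to that leaf's center.

Stars of sizes $d$ and $d'$ that are paired in this way account for at most $\min(d,d')\le(d+d')/3$ such leaves. In total, at most $2M/3$ leaves at $s$ keep both edges, a contradiction. Thus $\mathsf{ed}(G,H)\ge M/3\ge n/250$.

**Features.** By inclusion–exclusion, a count under an atomic condition is a linear combination of rooted homomorphism counts from graphs on at most $k$ vertices.

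Such a count is unchanged when a copy of $F_0$ that contains no root image is replaced by $F_1$. To see this, fix the part of the homomorphism outside that copy. Each remaining component of the graphlet maps into a single star, possibly with some vertices forced onto leaves. The number of choices is a polynomial of degree at most $k$ in the star size. Its sum over the stars is the same for both forests.

The *kind* of a vertex says whether it is a vertex of $K$, some $s_e$, the midpoint of a path, a center or a leaf. For centers and leaves, it also includes the star size. Each vertex *projects* to a vertex of $K$, to an edge of $K$, or (for midpoints) to an incident vertex–edge pair.

By the replacement argument, all features of a pair $(x,y)$ are determined by the following *pair data*:

- the two kinds;
- the $\mathrm{Aut}(K)$-orbit of the pair of projections;
- whether $x=y$, and whether $x$ and $y$ lie in the same star.

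**Message passing.** The *class* of a vertex consists of its kind and, if its projection involves an edge, whether that edge lies in the chosen 2-regular subgraph. Classes have equal sizes in $G$ and $H$.

In case (a), $\mathrm{Aut}(K)$ is transitive on vertices, edges and incident pairs. So the features of a vertex or an edge depend only on kinds. By 2-regularity, the class of $x$ determines its number of neighbors in each class.

In case (b), the orbits are given by equalities among vertices of $K_6$. Consider a vertex, edge or incident pair of $K_6$. By 2-regularity, the number of chosen edges that meet it in a prescribed way depends only on whether its own edge, if any, is chosen. So the class of $x$ determines the number of vertices $y$ with any given class and pair data.

In both cases, induction on the layers shows that the embeddings in question depend only on the class. Hence the graph embeddings agree.

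**A neighborhood that separates the graphs in (a).** Root the 8-cycle at two opposite vertices and use subgraph isomorphisms. The only extended neighbor of $s_e$ is $s_{e'}$, where $e'$ is the edge parallel to $e$. It is distinguished from the ordinary neighbors by its degree.

Three layers let $s_e$ learn its star sizes, and hence its forest. One more layer compares this forest with that of $s_{e'}$. The two forests always agree in $G$ and always differ in $H$. □
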